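# Local Sampling of Ridge-Separable Posteriors with Dimension-Independent Time per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posteriors $p(\mathrm dx)\propto\exp\big(-\frac12\|x\|^2-\frac1n\sum_{i}\sigma_i(a_i^\top x)\big)\mathrm dx$ on $\mathbb R^d$, with $\|a_i\|\le1$ and convex $\sqrt T$-Lipschitz losses. Known samplers use a dimension-independent number of iterations, but each iteration takes time at least $d$. We remove the dimension from the running time. Suppose that the data entries can be read and importance-sampled, and that the losses are Gevrey smooth, as the logistic loss is. Then the $q$-th adaptively requested coordinate of a posterior sample can be computed in time $T^8\,\mathrm{polylog}(Tq/\epsilon)$, for every $n$ and $d$. The joint law of all answers is correct within $\epsilon$ in total variation. A stateless version computes each coordinate separately from a shared seed in time $T^8\,\mathrm{polylog}(Td/\epsilon)$. For models built from one convex Lipschitz loss with arbitrary offsets, Gevrey smoothness is also necessary for polylogarithmic worst-case cost. A single coordinate can require $\Omega(T^2/\log^2T)$ probes of the data.

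## 1 Introduction

Bayesian computation for linear and kernel models requires samples from distributions of very large dimension. The standard example has a Gaussian prior and a ridge-separable negative log-likelihood:

$$p(\mathrm dx)\propto e^{-\|x\|^2/2-f(x)}\,\mathrm dx,\qquad f(x)=\frac1n\sum_{i=1}^n\sigma_i(a_i^\top x),\qquad \|a_i\|\le1. \tag{1.1}$$

Freund et al. [2022] and Liu, Fang and Zhang [2023] showed that Langevin algorithms for (1.1) are governed by the trace of a Hessian bound, which does not grow with $d$. The latter obtained $\widetilde O(\epsilon^{-2/3})$ iterations in Wasserstein distance.

These results count iterations. A full gradient reads $nd$ numbers, and a stochastic gradient reads $d$. Writing down a sample also takes time $d$, but a user who needs only a few coefficients need not pay for that. This leads to the following question.

> *Can the coordinates of one posterior sample be computed on demand, in time that does not depend on the size of the data matrix?*

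Correct marginals are not enough. All answers must belong to one draw from $p$, although the algorithm cannot afford a single inner product $a_i^\top x$. We show that this is possible, and we determine which losses allow it at high accuracy.

Table 1: Time to obtain one coordinate, omitting logarithmic factors. The parameter $T$ is defined in Section 3.2.

| Method | Losses | Guarantee | Time |
|---|---|---|---|
| Liu et al. [2023] | smooth | $W_2$ | $nd\,\mathrm{poly}(T)\,\epsilon^{-2/3}$ |
| Gopi et al. [2022] | Lipschitz | TV | $dT$ |
| **Theorem 4.3** | Lipschitz, Gevrey | joint TV | $T^8$ |
| **Theorem 4.3** | Lipschitz | joint TV | $T^8\epsilon^{-6}$ |

Our contributions concern convex losses and the data access of Assumption 3.3. For entries bounded by $d^{-1/2}$, this is plain random access.

(A) We give online and stateless local samplers with the costs in Table 1. With a larger power of $T$, they extend to losses with bounded curvature and bounded slope at zero, including the squared loss.

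(B) For a Lipschitz loss with arbitrary offsets, we prove that worst-case cost $\mathrm{poly}(T,\log(d/\epsilon))$ is possible if and only if the loss is Gevrey smooth. The hinge loss requires a power of $1/\epsilon$.

(C) We prove that one coordinate can require $\Omega(T^2/\log^2T)$ probes at constant accuracy.

## 2 Related works

Much recent work reduces the number of oracle calls in log-concave sampling. Gopi et al. [2022] use the proximal sampler [Lee et al., 2021, Y. Chen et al., 2022] to reach high accuracy for Lipschitz finite sums with $\widetilde O(T)$ evaluations of summands. F. Chen et al. [2026a,b] obtain high accuracy from exact and stochastic gradients. OpenAI [2026] proves a $d^{o(1)}$ query bound at fixed conditioning and accuracy. Y. Chen et al. [2026] find dimension-free iteration bounds for unadjusted Langevin in ridge-separable models. All these algorithms operate on $d$-dimensional vectors.

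Sublinear running time is better understood for point estimates. Clarkson et al. [2012] train linear classifiers in time nearly linear in $n+d$. With importance-sampling access, quantum-inspired algorithms answer coordinate queries with only logarithmic dependence on the matrix size [Tang, 2019, Gilyén et al., 2022]. Their cost is polynomial in $1/\epsilon$.

Our output model comes from local computation [Rubinfeld et al., 2011] and local access to random objects [Goldreich et al., 2010, Biswas et al., 2020]. Local samplers for spin systems, such as that of Anand and Jerrum [2022], use sparse interactions and correlation decay. In (1.1), every pair of coordinates may interact.

We use several existing tools. The outer chain is that of Gopi et al. [2022], with the rejection step of F. Chen et al. [2026a]. Top-down splitting is Lévy's construction of Brownian motion. We also use randomized Kaczmarz iterations [Strohmer and Vershynin, 2009] and extrapolation in the noise level [Cook and Stefanski, 1994]. Result (B) is analogous to the link between smoothness and speed for Bernoulli factories [Nacu and Peres, 2005]. To our knowledge, the new part is the local simulation of a Gaussian vector conditioned on dense measurements that are never read in full, together with the results it yields.

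## 3 Preliminary and problem setup

### 3.1 Notations

We write $\gamma=\mathcal N(0,I_d)$ and $[d]=\{1,\dots,d\}$. "Within $\delta$" refers to total variation distance. The letter $C$ denotes universal constants, and $a\lesssim b$ means $a\le Cb$. Real arithmetic, elementary functions, index operations, standard scalar random variables and loss evaluations have unit cost. All time and probe bounds refer to every run, not to expectations.

### 3.2 Sampling problem

Fix $T\ge2$ and $\epsilon\in(0,1/2)$.

**Assumption 3.1.** Each $\sigma_i$ is convex and $\sqrt T$-Lipschitz.

**Assumption 3.2** (Gevrey smoothness). For a fixed $\beta\ge1$, we have $\|\sigma_i^{(r)}\|_\infty\le(\sqrt T\,r^\beta)^r$ for all $i$ and all $r\ge1$.

We pad with zero columns so that $d$ is a power of two.

**Assumption 3.3** (Data access). There are weights $\rho_{ij}\ge a_{ij}^2$ with $\sum_j\rho_{ij}=1$. A *probe* has unit cost and does one of the following, where $U\subseteq[d]$ is a dyadic interval:

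- it reads $a_{ij}$;
- it reads $\rho_i(U)=\sum_{j\in U}\rho_{ij}$;
- it converts a uniform random variable into $j\in U$ with probability $\rho_{ij}/\rho_i(U)$.

If $|a_{ij}|\le d^{-1/2}$, uniform weights work and no preprocessing is needed. For general data, take $\rho_{ij}\propto a_{ij}^2$ and store the usual tree of partial sums [Tang, 2019]. The tree takes one pass to build and supports a probe in $O(\log d)$ operations.

**Definition 3.4.** An *online local sampler* answers requests $j_1,j_2,\dots\in[d]$, each of which may depend on earlier answers. For every request strategy, the entire transcript must be within $\epsilon$ of the transcript obtained from a single $x\sim p$.

A *stateless local sampler* is a deterministic algorithm that maps $j$ and a shared seed to $x_j$, such that $(x_1,\dots,x_d)$ is within $\epsilon$ of $p$. The seed is a read-only array of independent uniform variables.

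### 3.3 Example: logistic regression

Take the prior $\mathcal N(0,m^{-1}I)$, data of norm at most $R$, and the averaged logistic loss. Rescaling gives (1.1) with $\sigma_i(t)=\log(1+e^{\pm\sqrt Tt})$ and $T=R^2/m$. Thus $T$ is four times the bound on $\mathrm{tr}(H)/m$ used by Liu et al. [2023], where $H$ is their Hessian bound. The sigmoid is bounded by one on $|\mathrm{Im}\,t|\le\pi/2$, so Cauchy's estimate gives Assumption 3.2 with $\beta=1$.

### 3.4 Preliminary

**Functional inequalities.** If $f$ is convex and $p\propto e^{-f}\gamma$, then for every probability measure $\nu$,

$$W_2^2(\nu,p)\le2\,\mathrm{KL}(\nu\|p)\le\mathbb E_\nu\|\nabla\log(\mathrm d\nu/\mathrm dp)\|^2. \tag{3.1}$$

Moreover, $1$-Lipschitz functions are $1$-subgaussian under $p$ [Bakry et al., 2014].

**Proximal sampler.** Let $h\in(0,1)$ and $\alpha=\sqrt{1-h}$. One step from $x$ draws $y\sim\mathcal N(\alpha x,hI)$, and then draws the next point from the law proportional to $e^{-f}\mathcal N(\alpha y,hI)$. This is the proximal sampler with step size $h/(1-h)$. Under the log-Sobolev inequality in (3.1), Y. Chen et al. [2022] prove that its laws satisfy

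$$\mathrm{KL}(\nu_M\|p)\le(1-h)^{2M}\,\mathrm{KL}(\nu_0\|p). \tag{3.2}$$

**Rejection from noisy estimates.** The procedure Tilt [F. Chen et al., 2026a] repeats the following trial until it accepts. Draw a proposal $\xi\sim\nu$ and $N\sim\mathrm{Poisson}(2)$. Draw estimates $W_1,\dots,W_N$ that are i.i.d. given $\xi$, and clip them to $\overline W_r\in[-1,1]$. Accept with probability $\prod_r(1+\overline W_r)/2$.

**Lemma 3.5.** Suppose that $\mathbb E_\nu\psi=0$, $\mathbb E_\nu e^{2\psi}\le e^2$ and $\|\psi-\mathbb E[W\mid\xi]\|_{L^2(\nu)}\le\eta$. Suppose also that $\Pr(|W|>t)\le2e^{-t^2/(2v)}$ for all $t\ge0$, where $v\le1$. Then Tilt is within $4\eta+8e^{-1/(4v)}$ of the law proportional to $e^\psi\nu$.

There is a universal integer $C_0$ such that any $M$ successive runs use at most $C_0M$ proposals and estimates in total, except with probability $e^{-M}$.

## 4 Local sampling algorithm

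The algorithm first samples a short vector of noisy measurements of $x$. It then reveals coordinates of $x$ conditionally on those measurements. Set

$$\iota=C\log(T/\epsilon),\qquad h=\frac1{256T\iota},\qquad M=\lceil\iota/h\rceil,\qquad k=(C_0+2)M.$$

The next lemma lets us cancel the effect of measurement noise on the losses.

**Lemma 4.1.** For $J\ge1$ and $0\le r\le J$, let $v_r=1+J^2\sin^2\frac{r\pi}{2J}$ and $\lambda_r=\prod_{l\ne r}\frac{v_l}{v_l-v_r}$. Then $\sum_r|\lambda_r|\le4$, and $P(0)=\sum_r\lambda_rP(v_r)$ for every polynomial $P$ of degree at most $J$.

We choose a noise level $s\le1$ and a random pair $(\Omega,\Delta)$ as follows.

- Under Assumption 3.2, let $J=\lceil\iota+\beta\rceil$ and $s=T^{-1/2}(2J+3)^{-\beta-2}$. Draw $r$ with probability proportional to $|\lambda_r|$. Set $\Omega=\mathrm{sign}(\lambda_r)\sum_l|\lambda_l|$ and draw $\Delta\sim\mathcal N(0,s^2(v_r-1))$.
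- Otherwise, let $s=\epsilon/(8\sqrt T)$, $\Omega=1$ and $\Delta=0$.

Draw row indices $i_1,\dots,i_k$ independently and uniformly from $[n]$. Define

$$b_j=s^{-1}(a_{i_1j},\dots,a_{i_kj})^\top,\qquad \mu_j=\frac1{2k}\sum_{l=1}^k\rho_{i_lj},\qquad F=\frac{2k}{s^2}.$$

Add a dummy column $b_0=0$ with $\mu_0=1/2$. Then $\sum_{j=0}^d\mu_j=1$ and $\|b_j\|^2\le F\mu_j$.

The *prior array* $(X_j,Z_j)_{j=0}^d$ is built from independent $X_j\sim\mathcal N(0,1)$ and $\xi_j\sim\mathcal N(0,\mu_jI_k)$:

$$Z_j=b_jX_j+\xi_j,\qquad Z_U=\sum_{j\in U}Z_j\sim\mathcal N\big(0,\mu(U)I+K_U\big),\qquad K_U=\sum_{j\in U}b_jb_j^\top. \tag{4.1}$$

Write $X=(X_1,\dots,X_d)$ and $Z=Z_{\{0,\dots,d\}}$. The $l$-th entry of $sZ$ is $a_{i_l}^\top X$ plus independent $\mathcal N(0,s^2)$ noise. Also,

$$X_j\mid Z_j\sim\mathcal N\left(\frac{b_j^\top Z_j}{\mu_j+\|b_j\|^2},\ \frac{\mu_j}{\mu_j+\|b_j\|^2}\right), \tag{4.2}$$

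which we read as $\mathcal N(0,1)$ when $\mu_j=0$.

Call $U$ *accessible* if, in time $O(k)$, we can compute $\mu(U)$ and draw $j\in U$ with probability $\mu_j/\mu(U)$. Dyadic intervals, $\{0\}$ and $\{0,\dots,d\}$ are accessible.

**Lemma 4.2.** Fix the rows and $\delta\in(0,1/2)$.

(i) The vector $Z$ can be sampled within $\delta$ in time $F^2k^2\,\mathrm{polylog}(F/\delta)$.

(ii) Let $U$ be the disjoint union of accessible sets $U_1,U_2$, and suppose that

$$\|z\|^2\le8F\mu(U)\big(k+\log(2/\delta)\big). \tag{4.3}$$

Then $(Z_{U_1},Z_{U_2})$ given $Z_U=z$ can be sampled within $\delta$ in time $F^3k^2\,\mathrm{polylog}(F/\delta)$.

We call operation (ii) a *split*.

---

**Algorithm 1** Sampling the measurements

**Require:** $Z^1,\dots,Z^k\in\mathbb R^k$. Each use of "fresh" takes the next unused vector. If none remains, stop and return $Z^1$.

1. Set $z\leftarrow\text{fresh}$.
2. Repeat $M$ times:
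   - Set $y\leftarrow\alpha z+\sqrt h\cdot\text{fresh}$.
   - Let $z$ be the output of Tilt with proposals $z'=\alpha y+\sqrt h\cdot\text{fresh}$. For each estimate, take the next unused $l\in[k]$, a new pair $(\Omega,\Delta)$ and $z''=\alpha y+\sqrt h\cdot\text{fresh}$, and use
   $$W=\Omega\,\big[\sigma_{i_l}(sz''_l+\Delta)-\sigma_{i_l}(sz'_l+\Delta)\big].$$
3. Return $z$.

---

**Algorithm 2** Answering a request for $x_j$

**Setup.** Draw the rows. Draw $Z^1,\dots,Z^k$ by Lemma 4.2(i). Use the output of Algorithm 1 as the value of $Z_{\{0,\dots,d\}}$.

**Online version.** Run the setup once. Maintain $\mu(U)$ and $Z_U$, where $U\ni0$ is the set of unrequested indices. Split $U$ into $\{j\}$ and $U\setminus\{j\}$, and draw $x_j$ from (4.2). Store the answer for repeated requests.

**Stateless version.** Rerun the setup from a fixed part of the seed. Split off $\{0\}$, then halve $[d]$ repeatedly until $\{j\}$ is reached. Draw $x_j$ from (4.2). Each split and each final draw uses its own fixed part of the seed.

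---

### 4.1 Main theorem

**Theorem 4.3** (**Main theorem**). Under Assumptions 3.1–3.3, for all $n$ and $d$, Algorithm 2 gives:

(i) an online local sampler that answers its $q$-th request in time $T^8\,\mathrm{polylog}(Tq/\epsilon)$, including the setup;

(ii) a stateless local sampler with time $T^8\,\mathrm{polylog}(Td/\epsilon)$ per coordinate.

The polylogarithmic factors depend only on $\beta$ and the displayed arguments. Without Assumption 3.2, both statements hold with $T^8\epsilon^{-6}$ in place of $T^8$.

By (ii), $d$ processors with access to the data and the seed can produce a joint sample without communicating. The next corollary treats the smooth losses of Liu et al. [2023], provided that each is convex and has bounded slope at zero.

**Corollary 4.4.** Suppose that Assumption 3.3 holds, $0\le\sigma_i''\le T$, $|\sigma_i'(0)|\le\sqrt T$, and $\sigma_i'$ can be evaluated. Then online and stateless local samplers exist with times $\mathrm{poly}(T,1/\epsilon,\log q)$ and $\mathrm{poly}(T,1/\epsilon,\log d)$. If the bounds of Assumption 3.2 hold for $r\ge2$, as for the squared loss, then $1/\epsilon$ can be replaced by $\log(1/\epsilon)$.

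The method also applies to kernels available only through random features.

**Corollary 4.5.** Let $g$ have a centered Gaussian process prior with covariance $\mathbb E_\vartheta[\phi(t,\vartheta)\phi(t',\vartheta)]$, where $|\phi|\le1$. Suppose that drawing $\vartheta$ and evaluating $\phi$ have unit cost. Let the likelihood be $\exp(-\frac1n\sum_i\sigma_i(g(t_i)))$, with losses satisfying Assumptions 3.1 and 3.2. For any test input $t_*$, the posterior law of $g(t_*)$ plus independent $\mathcal N(0,1/T)$ noise can be sampled within $\epsilon$ in time $T^7\,\mathrm{polylog}(T/\epsilon)$.

### 4.2 Lower bounds

With exact inner products, Lipschitz losses already allow high accuracy [Gopi et al., 2022]. In the local model, the regularity of the loss decides whether high accuracy is possible.

**Theorem 4.6.** Let $\sigma$ be convex and $1$-Lipschitz. Consider the instances satisfying Assumption 3.3 with $\sigma_i(t)=\sigma(\sqrt Tt+c_i)$ and arbitrary offsets $c_i$. The following are equivalent.

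(a) The loss is smooth, and for some $\beta$ we have $\|\sigma^{(r)}\|_\infty\le r^{\beta r}$ for all $r\ge1$.

(b) There is a stateless local sampler with time $\mathrm{poly}(T,\log(d/\epsilon))$ per coordinate.

(c) For $n=T=2$, the marginal of $x_1$ can be sampled within $\epsilon$ using $\mathrm{polylog}(d/\epsilon)$ probes.

For the hinge loss and small $\epsilon$, the task in (c) requires $\Omega\big(\epsilon^{-1/4}/\sqrt{\log(1/\epsilon)}\big)$ probes in some dimension $d=O(\epsilon^{-1/2})$.

**Theorem 4.7.** For large $T$, sampling the marginal of $x_1$ within $1/10$ on all instances satisfying Assumptions 3.1–3.3 with $\beta=1$ requires $\Omega(T^2/\log^2T)$ probes.

**Discussion.** Point estimation does not admit a polylogarithmic dependence on $1/\epsilon$. For $d=1$, $a_i=\pm1$ and $\sigma_i(t)=\sqrt Tt$, the posterior mean and mode both equal $-\sqrt T\cdot\frac1n\sum_ia_i$. Finding this number to additive error $\epsilon$ amounts to estimating the bias of a coin, which takes $\Omega(T/\epsilon^2)$ probes for large $n$.

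Independence of $n$ relies on the averaging in (1.1), as it does in Liu et al. [2023]. For an unnormalized sum, $T$ grows by a factor $n^2$, while the statements about $d$ are unchanged. The exponent $8$ is too large for practical use, and we do not close the gap to the exponent $2$ of Theorem 4.7.

## 5 Intuition

With one data point and the squared loss, a sample has the form $g-c\,a(a^\top g)$, where $g\sim\gamma$. A few entries cannot reveal $a^\top g$, since $\|g\|\approx\sqrt d$. We therefore draw the inner products first and make the coordinates agree with them afterwards.

**Each row is used once.** Algorithm 1 only forms unit-norm linear combinations of prior draws. The same combinations of the unseen vectors $X^t$ form a chain in $\mathbb R^d$. Each sampled row enters a single estimate, so its index and noise are independent of the past. The unseen chain therefore follows the proximal sampler for the full data set.

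**Lemma 5.1.** Run Algorithm 1 on the totals $Z^t$ of $k$ exact prior arrays that are independent given the rows. Its output is $\sum_tw_tZ^t$, where $w$ belongs to a fixed set of at most $2^k$ unit vectors. Averaged over the rows, the law of $\sum_tw_tX^t$ is within $\epsilon/4$ of $p$.

**Sharing the noise keeps every split well conditioned.** In (4.1), each column receives noise in proportion to its sampling weight. At every scale, the covariance of $Z_U$ then lies between $\mu(U)I$ and $(1+F)\mu(U)I$. Each split also contains an isotropic Gaussian term, namely the noise exchanged between its two halves. This term lets us work with unbiased estimates of a mean that we could not afford to compute.

**Lemma 5.2.** Let $V\in\mathbb R^k$ be random with $\|V\|\le\Lambda$, where $\Lambda\ge1$. Then $\mathcal N(\mathbb EV,I)$ can be sampled within $\delta\in(0,1/2)$ from $O(\Lambda^2\log(\Lambda/\delta))$ independent copies of $V$, with $O(k)$ further operations per copy.

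The logarithmic dependence on $\delta$ is needed even for constant $\epsilon$, because a stateless sample involves $d$ splits.

## 6 Conclusion

For convex Lipschitz ridge-separable posteriors with importance-sampling access to the data, the time per coordinate can be made independent of both $n$ and $d$. For a fixed loss with arbitrary offsets, polylogarithmic worst-case dependence on the accuracy is possible exactly when the loss is Gevrey smooth. The optimal power of $T$ and the case of non-Gaussian priors remain open here.

# A Simulation of the prior array

## A.1 Proof of Lemma 3.5

Let $\bar\psi=\mathbb E[\overline W\mid\xi]$. The Poisson generating function gives the acceptance probability $e^{\bar\psi(\xi)-1}$, so the output law is proportional to $e^{\bar\psi}\nu$. We have

$$\mathbb E(W-\overline W)^2\le\int_0^\infty4t\,e^{-(1+t)^2/(2v)}\,\mathrm dt\le4e^{-1/(2v)}.$$

Hence $\|\psi-\bar\psi\|_2\le\eta+2e^{-1/(4v)}$. Since $\mathbb Ee^\psi\ge1$ and $\bar\psi\le1$, the distance between the two normalized laws is at most

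$$\mathbb E|e^\psi-e^{\bar\psi}|\le\|\psi-\bar\psi\|_2\,\|\max(e^\psi,e^{\bar\psi})\|_2\le\sqrt2\,e\,\|\psi-\bar\psi\|_2.$$

This proves the first claim.

A trial with $N=0$ always accepts. The number of draws in a run is therefore dominated by $\sum_{t\le\tau}(1+N_t)$, where $\tau$ is the first time an i.i.d. Poisson sequence $N_t$ vanishes. This sum has a finite exponential moment, because $\mathbb E[e^{c(1+N)};N\ge1]<1$ for small $c>0$. A Chernoff bound gives the second claim. ∎

## A.2 Proof of Lemma 5.2

Let $\iota'=C\log(\Lambda/\delta)$ and $M'=\lceil4\Lambda^2\iota'\rceil$. Run Tilt with $\xi\sim\mathcal N(0,I)$ and $W=V^\top\xi/\sqrt{M'}$. Lemma 3.5 applies with

$$\psi=(\mathbb EV)^\top\xi/\sqrt{M'},\qquad \eta=0,\qquad v=1/(4\iota').$$

The output is within $8e^{-\iota'}$ of $\mathcal N(\mathbb EV/\sqrt{M'},I)$. Add $M'$ independent outputs and divide by $\sqrt{M'}$, stopping if more than $C_0M'$ draws are needed. The error is at most $8M'e^{-\iota'}+e^{-M'}\le\delta$. ∎

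## A.3 Proof of Lemma 4.2

We prove (ii) first. A set of mass zero has sum zero, so assume that both masses are positive. Divide $z$ and the sums $Z_{U_a}$ by $\sqrt{\mu(U)}$. For $a=1,2$, write

$$m_a=\frac{\mu(U_a)}{\mu(U)},\qquad K_a=\frac{K_{U_a}}{\mu(U)},\qquad K=K_1+K_2.$$

The two sums now have covariances $m_aI+K_a$. Define

$$S_a=\Big(\frac{m_a}2I+K_a\Big)^{1/2},\qquad N=(m_2K_1-m_1K_2)(I+K)^{-1},\qquad \tau=\sqrt{m_1m_2/2}.$$

**The conditional law.** For independent standard Gaussian vectors $g_1,\dots,g_4$, put

$$Y_1=S_1g_1+m_1g_3/\sqrt2+\tau g_4,\qquad Y_2=S_2g_2+m_2g_3/\sqrt2-\tau g_4.$$

These vectors have covariances $m_aI+K_a$ and zero cross-covariance, so they have the law of the two sums. The regression matrix of $Y_1$ on $Y_1+Y_2$ is $(m_1I+K_1)(I+K)^{-1}=m_1I+N$.

Given that the total is $z$, the first sum therefore has the law of

$$Y_1+(m_1I+N)(z-Y_1-Y_2)=m_1z+\tau(\overline V+g_4),$$

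where

$$\overline V=\tau^{-1}\Big[m_2S_1g_1-m_1S_2g_2+N\big(z-S_1g_1-S_2g_2-g_3/\sqrt2\big)\Big]. \tag{A.1}$$

The second sum is $z$ minus the first. It suffices to draw $g_1,g_2,g_3$ and then sample $\mathcal N(\overline V,I)$.

**Kaczmarz iterations.** A *column draw* from $U_a$ picks $j\in U_a$ with probability $\mu_j/\mu(U_a)$ and returns $u=b_j/\sqrt{F\mu_j}$. It costs $O(k)$ and satisfies $\|u\|\le1$ and $\mathbb Euu^\top=K_a/(Fm_a)$.

For i.i.d. vectors $u_t$ of norm at most one, define $e_t=e_{t-1}-u_tu_t^\top e_{t-1}$. Since $\|e_t\|^2\le\|e_{t-1}\|^2-(u_t^\top e_{t-1})^2$, we have

$$\mathbb Ee_t=(I-\mathbb Euu^\top)^te_0,\qquad \|e_t\|\le\|e_0\|,\qquad \sum_{t\ge1}(u_t^\top e_{t-1})^2\le\|e_0\|^2. \tag{A.2}$$

Set $\theta=2F/(2F+1)$.

**Estimating $S_a$.** Using column draws from $U_a$, define a random linear map by

$$\widehat S_ae_0=\sqrt{m_a(F+\tfrac12)}\,\sum_{t\ge0}\binom{1/2}{t}(-\theta)^te_t.$$

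We have $(F+\frac12)(1-\theta)=\frac12$ and $(F+\frac12)\theta=F$. The binomial series and (A.2) thus give $\mathbb E\widehat S_a=S_a$. Since $\sum_t|\binom{1/2}{t}|=2$, we also have $\|\widehat S_a\|\le3\sqrt{m_aF}$.

**Estimating $N$.** At step $t$, choose $a\in\{1,2\}$ uniformly and let $u_t$ be $\sqrt{m_a}$ times a column draw from $U_a$. Set $c_t=m_2$ if $a=1$, and $c_t=-m_1$ if $a=2$. Define

$$\widehat Ne_0=\sum_{t\ge1}\theta^tc_t\,u_tu_t^\top e_{t-1}.$$

Using $\theta/(2F)=1-\theta$, we obtain

$$\mathbb E\widehat N=\frac{m_2K_1-m_1K_2}{2F}\sum_{t\ge1}\theta^t\Big(I-\frac K{2F}\Big)^{t-1}=N.$$

Moreover, $|c_t|\|u_t\|\le\sqrt{m_1m_2}$ and $\sum_{t\ge1}\theta^{2t}\le F$. Cauchy–Schwarz and (A.2) give $\|\widehat N\|\le\sqrt{m_1m_2F}$.

**Sampling.** Substitute independent $\widehat S_1,\widehat S_2,\widehat N$ into (A.1), and call the result $V$. Given $g_1,g_2,g_3$, we have $\mathbb EV=\overline V$ and

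$$\|V\|\lesssim\sqrt F\,\|z\|+F\max_a\|g_a\|.$$

This bound is uniform in $m_1,m_2$. Except with probability $\delta/3$, all three vectors satisfy $\|g_a\|^2\lesssim k+\log(1/\delta)$; we stop if they do not. By (4.3), we may then take $\Lambda^2=CF^2(k+\log(1/\delta))$.

Truncate each series after $t_0=\lceil CF\log(\Lambda/\delta)\rceil$ terms. The truncated maps obey the same norm bounds, and the tails obey those bounds multiplied by $\theta^{t_0}$. The mean of $V$ therefore changes by at most $C\Lambda\theta^{t_0}\le\delta/3$. This changes $\mathcal N(\mathbb EV,I)$ by at most $\delta/3$ in total variation.

Apply Lemma 5.2 with error $\delta/3$. Each copy of $V$ costs $O(t_0k)$, which proves (ii).

For (i), let $S=(\frac12I+K_{\{0,\dots,d\}})^{1/2}$. Then $Z$ has the law of $(\sqrt2Sg+g')/\sqrt2$ for independent standard Gaussians $g,g'$. Use the square-root estimator for the full set, whose mass is one, and take $V=\sqrt2\,\widehat Sg$. The same argument applies with $\Lambda^2=CF(k+\log(1/\delta))$. ∎

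# B Proof of the main theorem

## B.1 Proof of Lemma 4.1

The identity is Lagrange interpolation. The nodes are positive and increasing, so $\lambda_r$ has sign $(-1)^r$. Let $\mathrm{Ch}_J$ be the Chebyshev polynomial, and take $P(v)=\mathrm{Ch}_J(1-2(v-1)/J^2)$. Then $P(v_r)=(-1)^r$, and

$$\sum_r|\lambda_r|=\mathrm{Ch}_J(1+2/J^2)\le\mathrm{Ch}_J(\cosh(2/J))=\cosh2<4.\qquad∎$$

## B.2 Proof of Lemma 5.1

**The coefficients.** Each update combines a unit coefficient vector and a fresh vector with weights $\alpha$ and $\sqrt h$. Thus $\|w\|=1$. A completed run has $2M+1$ nonzero coefficients, which are, in order, $\alpha^{2M},\sqrt h\alpha^{2M-1},\dots,\sqrt h$. A stopped run returns $Z^1$. In both cases the support determines $w$, so there are at most $2^k$ possibilities.

**The effective losses.** For $\zeta\sim\mathcal N(0,1)$, let $\tilde\sigma_i(t)=\mathbb E[\Omega\,\sigma_i(t+s\zeta+\Delta)]$. Define $\tilde f$ from these losses.

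Suppose first that Assumption 3.2 holds. Fix $t$ and put $\varphi(v)=\mathbb E\sigma_i'(t+s\sqrt v\,\zeta)$. Then $\sigma_i'(t)=\varphi(0)$ and $\tilde\sigma_i'(t)=\sum_r\lambda_r\varphi(v_r)$. With $D=2J+3$, the heat equation gives

$$\|\varphi^{(J+1)}\|_\infty\le(s^2/2)^{J+1}\|\sigma_i^{(D)}\|_\infty.$$

Apply Lemma 4.1 to the degree-$J$ Taylor polynomial of $\varphi$ at zero. Since $v_r\le2J^2$,

$$\|\tilde\sigma_i'-\sigma_i'\|_\infty\le4(Js)^{D-1}(\sqrt TD^\beta)^D\le4\sqrt T\,D^{\beta+1-D}\le\sqrt Te^{-\iota}. \tag{B.1}$$

**The unseen chain.** For now, give the algorithm unlimited rows and fresh vectors. The $l$-th entry of $sZ^t$ is $a_{i_l}^\top X^t+s\zeta_{tl}$, where all the $i_l$, $X^t$ and $\zeta_{tl}\sim\mathcal N(0,1)$ are independent. Let $\bar y,x',x''$ be the combinations of the $X^t$ with the same coefficients as $y,z',z''$.

When row $l$ is used, neither $i_l$ nor $(\zeta_{tl})_t$ has influenced an earlier decision. Conditionally on those decisions and on the vectors $X^t$, we therefore have

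$$sz'_l=a_i^\top x'+s\zeta',\qquad sz''_l=a_i^\top x''+s\zeta''.$$

Here $i$ is uniform, and $\zeta',\zeta''$ are standard normals independent of $i$, with $\zeta'-\zeta''\sim\mathcal N(0,2h)$.

Given $\bar y$, the vectors $x',x''$ are independent with law $\mathcal N(\alpha\bar y,hI)$. The estimates are thus i.i.d. given $(\bar y,x')$, and

$$\mathbb E[W\mid\bar y,x']=\mathbb E[\tilde f(x'')\mid\bar y]-\tilde f(x').$$

Also,

$$|W|\le4\sqrt T\,\big|a_i^\top(x''-x')+s(\zeta''-\zeta')\big|.$$

Given $\bar y$ and $i$, the expression inside the absolute value is a centered Gaussian of variance at most $4h$. The tail condition of Lemma 3.5 therefore holds with $v=64Th=1/(4\iota)$.

Take $\psi(x')=\mathbb E[f(x'')\mid\bar y]-f(x')$. Gaussian concentration gives $\mathbb Ee^{2\psi}\le e^{2Th}\le e^2$. The Gaussian Poincaré inequality and (B.1) give $\eta\le\sqrt{hT}e^{-\iota}\le e^{-\iota}$. Each step of the unseen chain is thus within $12e^{-\iota}$ of an exact proximal step.

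The chain starts from $\gamma$, and $\mathrm{KL}(\gamma\|p)\le T/2$ by (3.1). By Lemma 3.5, it needs at most $1+M+C_0M\le k$ vectors, and fewer rows, except with probability $e^{-M}$. Combining this with (3.2) and Pinsker's inequality bounds the total error by

$$12Me^{-\iota}+e^{-M}+\sqrt Te^{-\iota}\le\epsilon/8.$$

Without Assumption 3.2, $\tilde f$ is convex and $\sqrt T$-Lipschitz. The same argument applies to $\tilde p\propto e^{-\tilde f}\gamma$ with $\eta=0$. Since $0\le\tilde f-f\le s\sqrt T=\epsilon/8$, the law $\tilde p$ is within $\epsilon/8$ of $p$. ∎

## B.3 Proof of Theorem 4.3

**Exact Gaussian steps.** Suppose first that both operations of Lemma 4.2 are exact. Fix the rows. Let $A^1,\dots,A^k$ be the prior arrays, and put $A^w=\sum_tw_tA^t$.

Gaussian regression writes $A^t=\mathcal LZ^t+R^t$, where $\mathcal L$ is linear. The $R^t$ are i.i.d. centered Gaussian arrays, independent of all the totals. The vector $w$ depends only on the totals and on independent randomness. Since $\|w\|=1$, the array $A^w$ has, given those variables, the law of the prior array conditioned on $Z=\sum_tw_tZ^t$.

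Columns of the prior array are independent. Given the sums over the parts of a partition, the arrays on the parts are independent, and each is conditioned only on its own sum. Repeated splits followed by (4.2) therefore reveal exactly the entries of $A^w$.

This also holds for adaptive requests, since each request is determined by revealed values and independent randomness. By Lemma 5.1, both versions have error at most $\epsilon/4$ in this ideal experiment.

**Size of the inputs to the splits.** Fix the rows and the user's randomness. For each deterministic unit vector $w$, the array $A^w$ has the prior law. Every event $E$ therefore satisfies

$$\Pr(A^w\in E)\le2^k\Pr(A^1\in E). \tag{B.2}$$

Under the prior, $Z_U$ is a centered Gaussian whose covariance has trace at most $(k+F)\mu(U)\le2F\mu(U)$. For the set of unrequested indices, this holds conditionally on the previous answers, by independence of the columns. Hence

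$$\mathbb E\exp\frac{\|Z_U\|^2}{8F\mu(U)}\le\sqrt2.$$

By Markov's inequality and (B.2), a given split violates (4.3) with probability at most $\delta$ in the ideal experiment. The algorithm returns arbitrary values whenever such a bound or a cutoff is exceeded.

**Accumulated error.** Draw each $Z^t$ with error $\epsilon/(4k)$. Couple the real and ideal experiments until their first disagreement.

The stateless version has $d$ splits in total. With $\delta=\epsilon/(8d)$, they contribute at most $2d\delta=\epsilon/4$.

In the online version, use $\delta_q=\epsilon/(16q^2)$ for the $q$-th split. The unrequested set contains the dummy column, so its mass is at least $1/2$. Draw from it by rejection, keeping the requested indices in a balanced search tree. Cutting off each draw after $C\log(Fq/\epsilon)$ attempts adds at most $\delta_q$ to the error of the split, and logarithmic factors to its time. The splits then contribute at most $3\sum_q\delta_q<\epsilon/2$.

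In both versions, the total error is at most $\epsilon$.

**Running time.** Up to logarithms, the setup costs $F^2k^3$, and a split costs $F^3k^2=8k^5s^{-6}$, which is larger. An online request uses one split, and a stateless request uses $1+\log_2d$. Substituting $k=O(T\iota^2)$ and the two choices of $s$ proves the theorem. ∎

# C Proofs of the lower bounds

## C.1 Proof of Theorem 4.6

Theorem 4.3 shows that (a) implies (b), and (b) implies (c). For the converse, define the probability density

$$\nu_c(t)\propto\exp\big(-t^2/4-\sigma(t+c)/2\big),$$

and let $\hat\nu_c$ be its characteristic function.

**Lemma C.1.** Let $\omega\ge1$ and $D=\lceil\omega^2\rceil$. If the task in (c) can be solved with $Q\ge1$ probes in dimension $D+1$, then for every $c$,

$$|\hat\nu_c(\omega)|^2\le10\epsilon+4e^{-\omega^2/(4Q^2)}.$$

*Proof.* Let $u=D^{-1/2}(1,\dots,1)$. Obtain $u'$ by flipping each sign of $u$ independently with probability $\theta$. Take

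$$a_1=(1,u)/\sqrt2,\qquad a_2=(-1,u')/\sqrt2,\qquad c_1=c_2=c,\qquad \rho_{ij}=a_{ij}^2.$$

Only reading an entry gives information about the flips. Let $P(\theta)$ be the expectation of $\cos(2\omega\cdot\text{output})$. For fixed internal randomness, the algorithm is a decision tree of depth at most $Q$ in the flips. Thus $P$ is a polynomial of degree at most $Q$.

Write $x=(x_1,x')$. The likelihood depends only on $t_1=x_1+u^\top x'$ and $t_2=-x_1+u'^\top x'$. At $\theta=0$, these are independent with law $\nu_c$ under the posterior, and $2x_1=t_1-t_2$. Hence

$$|\hat\nu_c(\omega)|^2\le P(0)+2\epsilon.$$

Now suppose that a fraction $\hat\theta$ of the signs is flipped. Under the prior, $t_1-t_2$ is $2x_1$ plus independent $\mathcal N(0,4\hat\theta)$ noise, and $t_1+t_2$ is independent of both terms. Given $(t_1,t_2)$, the coordinate $x_1$ is therefore Gaussian with variance $\hat\theta/(1+\hat\theta)\ge\hat\theta/2$. This conditional law is the same under the posterior, so $|\mathbb E_p\cos(2\omega x_1)|\le e^{-\omega^2\hat\theta}$.

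Averaging over the flips gives

$$|P(\theta)|\le2\epsilon+\big(1-\theta+\theta e^{-\omega^2/D}\big)^D\le2\epsilon+e^{-\theta\omega^2/2}.$$

Apply Lemma 4.1 with $J=Q$ at the rescaled nodes $v_r/(1+Q^2)\in[1/(2Q^2),1]$. This yields $P(0)\le8\epsilon+4e^{-\omega^2/(4Q^2)}$. ∎

Assume (c), say with $Q=O(\log^A(d/\epsilon))$ and $A\ge1$. Choose $\epsilon=\exp(-\omega^{1/(2A)})$, so that $Q=O(\sqrt\omega)$. Lemma C.1 gives constants $C_1,c_1>0$, independent of $c$, such that

$$|\hat\nu_c(\omega)|\le C_1\exp\big(-c_1|\omega|^{1/(2A)}\big).$$

By Fourier inversion, $\nu_c$ is smooth and $\|\nu_c^{(r)}\|_\infty\le(C_2r^{2A})^r$ for $r\ge1$. Since $\sigma$ is $1$-Lipschitz,

$$\nu_c(0)\ge\Big(\int e^{-t^2/4+|t|/2}\,\mathrm dt\Big)^{-1}.$$

Differentiate $\sigma(c+t)=-2\log\nu_c(t)-t^2/2+\text{const}$ at $t=0$. Faà di Bruno's formula for $(\log\nu_c)^{(r)}$ is a sum over at most $r^r$ set partitions, each with a coefficient of size at most $r^r$. Therefore

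$$\sup_c|\sigma^{(r)}(c)|\le(C_3r^{2A+2})^r.$$

For $r\ge2$, the constant can be absorbed into the exponent. For $r=1$, the required bound is the Lipschitz assumption. This proves (a).

For the hinge loss, $\nu_0$ is smooth except for one jump in its first derivative. Integration by parts gives $|\hat\nu_0(\omega)|=c_0\omega^{-2}+O(\omega^{-3})$ with $c_0>0$. Take $\omega=c'\epsilon^{-1/4}$, with $c'$ small enough that $|\hat\nu_0(\omega)|^2\ge14\epsilon$. Lemma C.1 then gives $Q\ge\omega/\big(2\sqrt{\log(1/\epsilon)}\big)$. ∎

## C.2 Proof of Theorem 4.7

Let $G=\sqrt T$, $\lambda=3\log G$, $n=2D$, $d=D+1$ and $u=D^{-1/2}(1,\dots,1)$. Take $\rho_{ij}=a_{ij}^2$. Half of the rows equal $(0,u)$ and have the loss $-Gt$.

The other $D$ rows are $a_i=(1,v_i)/\sqrt2$, with the loss $G\log\cosh t$. Under hypothesis $\mathcal H_\pm$, draw independent hidden signs $y_i$ with mean $\pm12/G$. Given these, the entries of $\sqrt D\,v_i$ are independent signs with mean $y_i\lambda/G$. Since $|\tanh t|\le1$ on $|\mathrm{Im}\,t|\le\pi/4$, the assumptions hold with $\beta=1$.

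**A sample identifies the hypothesis.** Replacing each loss $G\log\cosh t$ by $Gy_it$ gives the posterior $\bar p=\mathcal N(\bar x,I)$, where

$$\bar x=\frac G2(0,u)-\frac G{2D}\sum_iy_ia_i.$$

Fix a large $G$ and let $D\to\infty$. Chebyshev's inequality and Hoeffding's inequality give, in probability,

$$\Big\|\bar x-\Big(\mp3\sqrt2,\ \Big(\frac G2-\frac\lambda{2\sqrt2}\Big)u\Big)\Big\|\to0,\qquad \max_i|v_i^\top u-y_i\lambda/G|\to0.$$

Thus $y_ia_i^\top\bar x\ge\lambda/3-3$ for all $i$, with probability tending to one. Using $|\tanh t-y_i|\le2e^{-2y_it}$ and (3.1),

$$2\,\mathrm{KL}(\bar p\|p)\le G^2\max_i\mathbb E_{\bar p}\,e^{-4y_ia_i^\top x}\le G^2e^{20-4\lambda/3}=e^{20}G^{-2}.$$

For large $G$ and $D$, the sign of a sample within $1/10$ of the marginal of $x_1$ therefore identifies the hypothesis with probability at least $0.8$.

**A probe carries little information.** Given the past, an unread sign in row $i$ has mean $(\lambda/G)\,\mathbb E[y_i\mid\text{past}]$. The posterior log-odds of $y_i$ under the two hypotheses differ only through its prior, and hence by $O(1/G)$.

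The two conditional means thus differ by $O(\lambda/G^2)$, and both have magnitude at most $\lambda/G\le1/2$. Each probe contributes $O(\lambda^2/G^4)$ to the relative entropy between the transcripts. The chain rule and Pinsker's inequality force $\Omega(G^4/\lambda^2)$ probes. ∎

# D Proofs of the corollaries

## D.1 Proof of Corollary 4.4

By (3.1),

$$\|\mathbb E_px\|\le W_2(\gamma,p)\le(\mathbb E_\gamma\|\nabla f\|^2)^{1/2}\le\sqrt T+T\le2T.$$

Let $B_0=2T+C\sqrt{\log(T/\epsilon)}$ and $B=B_0(1+\Theta)$, where $\Theta$ has density proportional to $e^{-1/(t(1-t))}$ on $(0,1)$. Let $\sigma_{i,B}$ agree with $\sigma_i$ on $[-B,B]$ and follow its tangent lines outside. Put $\sigma_i^\circ=\mathbb E\sigma_{i,B}$, and let $p^\circ$ be the corresponding posterior.

All these functions are convex and $(\sqrt T+2TB_0)$-Lipschitz. Also, $|(\sigma_i^\circ)'(t)-\sigma_i'(t)|\le T(|t|-B_0)_+$. By (3.1) and subgaussian concentration under $p$,

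$$2\,\mathrm{KL}(p\|p^\circ)\le T^2\max_i\mathbb E_p(|a_i^\top x|-B_0)_+^2\le4T^2e^{-(B_0-2T)^2/2}\le\epsilon^2.$$

Thus $p^\circ$ is within $\epsilon/2$ of $p$, and it satisfies Assumption 3.1 with $T'=CT^2B_0^2$.

We have $(\sigma_i^\circ)''=\chi\sigma_i''$, where $\chi(t)=\Pr(B>|t|)$. The standard derivative bound for this bump function gives $\|\chi^{(r)}\|_\infty\le(Cr^2)^r$. If the higher derivative bounds hold for $\sigma_i$, the Leibniz rule gives Assumption 3.2 for $\sigma_i^\circ$, with parameters $T'$ and $\max(\beta,2)$.

In each estimate $W$, use $\sigma_{i,B}$ with one new draw of $B$. Appendix B.2 uses only the conditional mean of $W$ and its Lipschitz bound, and both are as required for $\sigma_i^\circ$. Draw $\Theta$ by rejection from the uniform law, with a logarithmic cutoff that costs total error $\epsilon/4$. Theorem 4.3 with error $\epsilon/4$ completes the proof. ∎

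## D.2 Proof of Corollary 4.5

On the $n+1$ inputs, the prior can be represented as $g(t_i)=a_i^\top x$ and $g(t_*)=a_*^\top x$, with vectors of norm at most one. These vectors are needed only in the analysis. Append $a_*$ to the $k$ sampled rows, and never use it in an estimate.

For one random feature $\vartheta$, let $u$ list the $k+1$ values of $\phi(\cdot,\vartheta)/(s\sqrt F)$. Then $\|u\|\le1$ and $\mathrm{Cov}(Z)=I+F\,\mathbb Euu^\top$. These are the only properties of column draws used in Lemma 4.2(i). The setup therefore runs in time $F^2k^3\,\mathrm{polylog}(T/\epsilon)=T^7\,\mathrm{polylog}(T/\epsilon)$.

With exact prior draws, the last entry of $sz$ is $a_*^\top\sum_tw_tX^t$ plus independent $\mathcal N(0,s^2)$ noise. Lemma 5.1 applies, and the approximate prior draws add error at most $\epsilon/4$. Since $s^2\le1/T$, adding $\mathcal N(0,1/T-s^2)$ gives the required output. ∎
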